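# Mild pivoting mistakes can cause quasi-polynomial growth on Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian elimination (GE) is used for low rank approximation, the search for the largest entry is usually cut short. Townsend showed that if every pivot is at least $\beta$ times the largest available entry, then the growth factor of an $n\times n$ matrix is at most $(n/\beta)^{\mathcal O(\log n)}$. One might hope for a far smaller bound on random matrices. We show that only the constant in the exponent can be improved. Fix $\beta_0<1$. There is a $c_0>0$ such that, for $\exp(-n^{c_0})\le\beta\le\beta_0$, a standard Gaussian matrix has, with probability tending to one, a sequence of such pivots with growth at least $(n/\beta)^{c_0\log n}$ in exact arithmetic. The pivots are chosen adversarially, with knowledge of the whole matrix.

## 1. Introduction

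Gaussian elimination (GE) builds a low rank approximation one pivot at a time. Starting from $A^{(0)}=A$, step $t+1$ selects a nonzero entry $p_{t+1}=A^{(t)}_{ab}$ and forms the residual
$$A^{(t+1)}=A^{(t)}-A^{(t)}_{:,b}\,A^{(t)}_{a,:}\big/p_{t+1}.$$
Complete pivoting selects an entry of largest magnitude. Finding one is expensive, so practical methods settle for an entry that is merely large [3, 6, 9]. Townsend [14] called these choices *pivoting mistakes*. He proved that mistakes of bounded severity cost only a polynomial factor in Wilkinson's quasi-polynomial bound on entry growth [17]. He also made deliberate mistakes on a Gaussian matrix and observed that their effect soon disappeared.

Quasi-polynomial growth cannot be excluded for all matrices. Bisain, Edelman, and Urschel [4] lowered the constant in Wilkinson's exponent, but Shah and Urschel [11] constructed matrices with growth $n^{\Omega(\log n)}$ under exact complete pivoting.

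Random matrices have looked much tamer. The experiments of Trefethen and Schreiber [15] show growth like a small power of $n$. For partial pivoting on Gaussian matrices, Huang and Tikhomirov [7] proved a polynomial bound. Urschel [16] sharpened it to $n^{1/2+o(1)}$ and showed that the growth is of order $n^{3/2}$ with no pivoting at all. Spielman and Yu [13] gave lower bounds on the probability of the rare event that partial pivoting produces large growth.

This suggests that Townsend's guarantee should become polynomial for a typical matrix, at least when the mistakes are mild. Here we show that it does not. Even if every pivot must be within one percent of the largest entry, a large Gaussian matrix almost certainly admits a run of GE with growth $n^{\Omega(\log n)}$. Thus, once mistakes are permitted, the quasi-polynomial growth of [11] no longer requires a specially constructed matrix.

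## 2. Growth factors and pivot quality

We work in exact arithmetic. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest magnitude of an entry, and $\|\cdot\|_{(d)}$ for the sum of the $d$ largest singular values.

**Definition 2.1.** Following [14], the *quality* of the pivot $p_{t+1}$ is $|p_{t+1}|/\|A^{(t)}\|_{\max}$, and the *intermediate growth factor* is $\rho_K(A)=\|A^{(K)}\|_{\max}/\|A\|_{\max}$. Let $\rho^\beta(A)$ be the maximum of $\rho_K(A)$ over all $K$ and all sequences of pivots of quality at least $\beta$.

The argument of Wilkinson and Townsend gives, for every nonzero $n\times n$ matrix,
$$\rho^\beta(A)\le(\sqrt n/\beta)^{2+\log n}.\tag{2.1}$$
We recall it briefly. Suppose $A^{(K)}\ne0$. Let $m_t=\log\|A^{(t)}\|_{\max}$, and let $\bar m_t$ be the mean of $m_t,\dots,m_K$. Apply Hadamard's inequality to the submatrix of $A^{(t)}$ determined by the remaining pivots and the largest entry of $A^{(K)}$. This gives $\bar m_t-m_t\le\log(\sqrt n/\beta)$. Since $\bar m_{t+1}-\bar m_t=(\bar m_t-m_t)/(K-t)$, summing over $t$ proves (2.1).

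When the pivots are taken down the diagonal, $A^{(t)}=A-AA_t^{-1}A$. Here $A_t^{-1}$ is the inverse of the leading $t\times t$ block, padded with zeros. We use such padding without further comment.

## 3. Complete pivoting with mistakes on a Gaussian matrix

A vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

**Theorem 3.1.** *Fix $0<\beta_0<1$ and $\gamma>0$. There is a $c_0>0$ with the following property. Let $\beta=\beta(n)$ satisfy $\exp(-n^{c_0})\le\beta\le\beta_0$, and let $A$ be an $n\times n$ standard Gaussian matrix. Then w.h.p. there is a sequence of $K\le n^\gamma$ pivots, each of quality at least $\beta$, for which*
$$\rho_K(A)\ge(n/\beta)^{c_0\log n}.$$
*Hence, by (2.1), w.h.p. $\log\rho^\beta(A)=\Theta\big(\log n\cdot\log(n/\beta)\big)$, with constants depending only on $\beta_0$.*

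The proof has four parts.

1. We construct a small orthogonal matrix $T$ with large growth.
2. We analyze a run of GE that searches a fresh block at each step. It produces a pivot block $P$.
3. We attach rows and columns to $P$ so that eliminating $P$ leaves, to high accuracy, a multiple of $T$. The difficulty is that $T$ must emerge as large as the rest of the residual, without spoiling the quality of any earlier pivot.
4. We show that planting this configuration at a random position changes the Gaussian law by $o(1)$ in total variation.

The last part uses the second moment method for planted structures, as in [1, 5].

Put $L=\log n$. The letters $c,C$ and the notation $\mathcal O(\cdot)$ refer to absolute positive constants, and $n$ is large in terms of all fixed parameters. We use three standard facts.

**(F1)** (Hanson–Wright [10].) Let $z,z'$ be independent standard Gaussian vectors and $F$ a fixed matrix. Outside an event of probability $\mathcal O(n^{-100})$,
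$$|z^TFz-\operatorname{tr}F|+|z^TFz'|\le C(\sqrt L\|F\|_F+L\|F\|),\qquad \|Fz\|\le C(\|F\|_F+\sqrt L\|F\|).$$
We take union bounds over these events without comment.

**(F2)** (Concentration; see [8].) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-cs^2}$. For a Haar matrix in $SO(N)$, with the Frobenius metric, the bound is $Ce^{-cNs^2}$.

**(F3)** (Anderson [2].) If $z$ is a centered Gaussian vector, $f$ is fixed, and $\mathcal K$ is closed, convex, and symmetric, then $\mathbb P(z+sf\in\mathcal K)$ is nonincreasing in $|s|$. Consequently, reducing the covariance of $z$ cannot reduce $\mathbb P(z\in\mathcal K)$.

### 3.1. An orthogonal matrix with large growth

The existence of matrices with quasi-polynomial growth is due to Shah and Urschel [11]. We need an orthogonal example whose pivots are also bounded below, and we construct one directly.

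**Lemma 3.2.** *Let $0<\beta\le\beta_0$ and $r=8^\ell$, with $\ell$ large in terms of $\beta_0$. There are an $r\times r$ orthogonal matrix $T$ and an integer $s_*<r$ such that the diagonal pivots of $T$ satisfy*
$$|p_{s+1}|\ge\sqrt\beta\,\max\big(1,\|T^{(s)}\|_{\max}\big),\qquad 0\le s<s_*.$$
*Moreover, $\|T^{(s_*)}\|_{\max}\ge(r/\beta)^{c\log r}$, and $\|T^{(s)}\|_{\max}\le(r/\beta)^{C\log r}$ for all $s\le s_*$.*

*Proof.* Let $R,Q,Z$ be $N\times N$ orthogonal matrices, let $0<\epsilon\le1$, and put $\bar\epsilon=\sqrt{1-\epsilon^2}$. We call the orthogonal matrix
$$\widehat R=\begin{pmatrix}Q&0\\0&Z\end{pmatrix}\begin{pmatrix}\epsilon I&\bar\epsilon I\\-\bar\epsilon I&\epsilon I\end{pmatrix}\begin{pmatrix}I&0\\0&Z^TR\end{pmatrix}$$
a *doubling* of $R$. Set $E_s=Q_s^{-1}Q$, which has trace $s$. For $0\le s\le N$,
$$\widehat R^{(s)}=\begin{pmatrix}\epsilon Q^{(s)}&\bar\epsilon\, Q^{(s)}Z^TR\\-\bar\epsilon Z(I-E_s)&\big(\epsilon I+\bar\epsilon^2\epsilon^{-1}ZE_sZ^T\big)R\end{pmatrix}.\tag{3.1}$$
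In particular, $N$ steps leave $R/\epsilon$.

If $\beta\le2^{-\ell}$, start from the $1\times1$ identity and double $3\ell$ times with $Q=Z=I$ and $\epsilon=\beta^{1/4}$. In (3.1) the pivots equal $\epsilon$ and the entries have magnitude at most $1/\epsilon$. The last residual is $\beta^{-3\ell/4}$, so the lemma holds with $s_*=r-1$.

Now suppose $\beta>2^{-\ell}$. Put
$$m=2^\ell,\qquad\epsilon_0=m^{-1/40},\qquad\alpha=\epsilon_0^2,\qquad\eta=m^{-1/3},$$
and let $N\in[m,m^3]$ be a power of two.

*A matrix with rising pivots.* We claim that there are an orthogonal $Q$ and numbers $\pi_s$ such that, for $0\le s<N$,
$$\|Q_s^{-1}\|\le\frac1\alpha,\qquad\|Q^{(s)}-(0_s\oplus\pi_sI)\|_{\max}\le\eta,\qquad\pi_s\ge\max\Big(\alpha,\frac s{2N}\Big),\qquad\pi_0=\alpha.\tag{3.2}$$
Take $Q=\alpha I+\sqrt{1-\alpha^2}\,VJV^T$, where $J$ is skew-symmetric and orthogonal, and $V$ is Haar in $SO(N)$. Since $z^TQz=\alpha\|z\|^2$ for all $z$, we have $\|Q_s^{-1}\|\le1/\alpha$, and all pivots $p_s$ of $Q$ are at least $\alpha$.

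By invariance under block diagonal conjugation, $\mathbb EQ^{(s)}=0_s\oplus\pi_sI$ with $\pi_s=\mathbb Ep_{s+1}\ge\alpha$. Likewise, $\mathbb EQ_s^{-1}$ is scalar on its leading block. Entries of $Q^{(s)}$ are $C\alpha^{-2}$-Lipschitz in $V$, so (F2) gives a choice of $V$ satisfying the second inequality in (3.2). One GE step then shows that $|\pi_s-\pi_{s-1}|\le2\eta+\eta^2/\alpha\le\alpha$. Hence $\pi_{s-1}\le2\pi_s$.

The identity $Q^2=2\alpha Q-I$ gives $\operatorname{tr}Q^{(s)}=\alpha(N-2s)+\operatorname{tr}Q_s^{-1}$. Take expectations and use $(Q_s^{-1})_{ss}=1/p_s$ with Jensen's inequality:
$$(N-s)\pi_s\ge\alpha(N-2s)+\frac s{\pi_{s-1}}\ge-N\pi_s+\frac s{2\pi_s}.$$
Thus $\pi_s^2\ge s/(4N)$, which proves (3.2).

*Two kinds of doubling.* We use the following choices.

- (i) If $\|R\|_{\max}\le2\epsilon_0^3$, take $Q$ from (3.2) and $\epsilon=\epsilon_0$.
- (ii) If $\|R\|_{\max}\ge\epsilon_0^3/2$, take $Q=I$, $\pi_s=1$, and $\epsilon=\|R\|_{\max}^{1/2}$.

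In both cases the entries of (3.1) are $Cm^{1/10}$-Lipschitz in $Z$. For Haar $Z$ we have $\mathbb EZ=0$ and $\mathbb E\,ZE_sZ^T=(s/N)I$. By (F2), we can fix $Z$ so that, for all $s<N$, the matrix $\widehat R^{(s)}$ is entrywise within $2\eta$ of
$$0_s\oplus\epsilon\pi_sI\oplus\Big(\epsilon+\frac{\bar\epsilon^2s}{\epsilon N}\Big)R.$$
The last block has entries of magnitude at most $\epsilon\pi_s$. In case (i) they are at most $2\epsilon_0^4+2\epsilon_0^2s/N\le6\epsilon_0^2\pi_s$. In case (ii) they are at most $\|R\|_{\max}/\epsilon=\epsilon$.

Since $\epsilon\pi_s\ge\epsilon_0^3\ge m^{1/4}\eta$, both the pivot and the largest entry of $\widehat R^{(s)}$ have magnitude $\epsilon\pi_s(1+\mathcal O(m^{-1/4}))$. In particular, $\|\widehat R\|_{\max}=\epsilon_0^3(1+o(1))$ in case (i), while $\|\widehat R\|_{\max}\ge\|R\|_{\max}^{1/2}$ in case (ii).

*Assembly.* Start from an $m\times m$ Hadamard matrix divided by $\sqrt m$. Apply (i) $\ell$ times and then (ii) $\ell$ times. Call the result $T$, and put $s_*=r-m$. Then $\|T\|_{\max}\ge(\epsilon_0^3/2)^{2^{-\ell}}=1-o(1)$.

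Within each doubling, $\pi_s\ge\pi_0$. In every doubling except the first, $\|R/\epsilon\|_{\max}\ge(1-Cm^{-1/4})\|\widehat R\|_{\max}$. Therefore each of the first $s_*$ pivots is at least $(1-o(1))\max(1,\|T^{(s)}\|_{\max})$.

Finally, $\|T^{(s_*)}\|_{\max}\ge m^{-1/2}\epsilon_0^{-\ell}=2^{\ell^2/40-\ell/2}$. All the residuals are bounded by $2^{C\ell^2}$, by (3.1) and because every $\epsilon$ is at least $\epsilon_0^2$. ∎

We also record that
$$\max(1,\|T_s^{-1}\|)\le\|T^{(s)}\|\le r\|T^{(s)}\|_{\max},\qquad s\le s_*.\tag{3.3}$$
Indeed, the active block of $T^{(s)}$ is the inverse transpose of the trailing block of $T$. By the CS decomposition, the leading and trailing blocks have the same singular values apart from ones.

### 3.2. Searching a fresh block at each step

Fix $\theta>0$, small in terms of $\beta_0$ and $\gamma$, and put
$$\mu=\lceil n^{1-\theta^2}\rceil,\qquad k=\lfloor n^{\theta^2/10}\rfloor.$$
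Take an auxiliary standard Gaussian matrix $G$ of order $k\mu+n\le2n$. Divide its rows into $k$ groups of size $\mu$ and $n$ spare rows. Divide its columns in the same way.

We choose one row and one column from each group in turn. Let $P_t$ be the $t\times t$ submatrix chosen after $t$ steps, and write
$$P_t=\sum_l\sigma_lu_lv_l^T\quad(\sigma_1\le\sigma_2\le\cdots),\qquad M_t=P_t^{-1},\qquad M_t^\flat=\sum_{\sigma_l\le L}\sigma_l^{-1}v_lu_l^T.$$
Note that the singular values are in increasing order.

For row $a$ and column $b$ of group $t+1$, let $x_a,y_b\in\mathbb R^t$ be their entries in the columns and rows already chosen. Let $g_{ab}$ be their common entry. Given the past, these are independent and standard Gaussian. We choose the pair that maximizes $|g_{ab}-x_a^TM_t^\flat y_b|$ and call its data $x,y,g$. Thus
$$P_{t+1}=\begin{pmatrix}P_t&y\\x^T&g\end{pmatrix},\qquad p_{t+1}=g-x^TM_ty.$$

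The next two lemmas show that, despite this selection, $P_t$ retains two spectral properties of a Gaussian matrix. Their proofs use a discrete version of the method of characteristics for resolvents; see [12] for a continuous version.

**Lemma 3.3.** *W.h.p., for all $t\le k$,*
$$\sigma_l(P_t)\ge\frac{cl}{\sqrt t}\quad(CL\le l\le t),\qquad\sigma_l(P_t)\le\frac{Cl}{\sqrt t}\quad(CL\le l\le ct).\tag{3.4}$$

*Proof.* For $w>0$ define
$$H_t=\begin{pmatrix}wI&P_t\\-P_t^T&wI\end{pmatrix},\qquad\phi_t(w)=w+\sum_l\frac w{w^2+\sigma_l^2},\qquad\psi_t(w)=w\phi_t(w).$$
The function $\psi_t$ is increasing. Also, $w|\phi_t'|\le\phi_t$ and $w^2|\phi_t''|\le C\phi_t$.

The Schur complement of $H_t$ in $H_{t+1}$ is $\left(\begin{smallmatrix}D_1&D_3\\-D_3&D_2\end{smallmatrix}\right)$, where
$$D_1=w+\sum_l\frac{w(v_l^Tx)^2}{w^2+\sigma_l^2},\qquad D_2=w+\sum_l\frac{w(u_l^Ty)^2}{w^2+\sigma_l^2},\qquad D_3=g-\sum_l\frac{\sigma_l(v_l^Tx)(u_l^Ty)}{w^2+\sigma_l^2}.$$
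Put $D=D_1D_2+D_3^2$. Differentiating $\log\det H_{t+1}$ gives $\phi_{t+1}=\phi_t+D'/(2D)$.

Abbreviate $\phi=\phi_t(w)$, $\psi=\psi_t(w)$, and $\xi=\sqrt{L/\psi}$. W.h.p., whenever $t<k$, $1/n\le w\le n$, and $\psi\ge L$,
$$|h|+w|h'|\le C\xi\phi\qquad\text{for }h=D_1-\phi_t,\ D_2-\phi_t,\ D_3.\tag{3.5}$$
To see this, consider any fixed candidate pair. Apart from the term $wg$, each of $wh$ and $w^2h'$ is a centered quadratic or bilinear form. Its $l$th coefficient has square at most $w^2/(w^2+\sigma_l^2)$, so (F1) bounds it by $C(\sqrt{L\psi}+L)$. Also $w|g|\le C\sqrt{L\psi}$. Take a union bound over all candidates and over a grid of values of $w$ with spacing $n^{-10}$. The derivatives of $h$ and $wh'$ are $\mathcal O(n^5)$, which extends (3.5) between grid points.

We now prove by induction on $t$ that, for suitable constants $C_0,C_1$,
$$\Big|\log\frac{\phi_t(w)^2}{t+\psi_t(w)}\Big|\le C_1\sqrt{\frac L{\psi_t(w)}}\qquad\text{if }w\ge1/n\text{ and }\psi_t(w)\ge C_0L.\tag{3.6}$$
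The left side vanishes for $t=0$. For $w\ge n$ it is at most $t/w^2$, which suffices.

Let $1/n\le w\le n$ and $\psi^+=\psi_{t+1}(w)\ge C_0L$. Interlacing gives $\psi\ge\psi^+-1$. Put $\hat w=w+1/\phi=w(1+1/\psi)$. By (3.5) and Taylor's theorem,
$$\phi_{t+1}(w)=\phi+\frac{\phi_t'(w)}\phi+\mathcal O\Big(\frac{\xi\phi}\psi\Big)=\phi_t(\hat w)\Big(1+\mathcal O\Big(\frac\xi\psi\Big)\Big).$$
It follows that $\psi^+=\psi+\mathcal O(1)$ and $\psi_t(\hat w)=\psi^++1+\mathcal O(\xi)$. Hence the left sides of (3.6) at $(t+1,w)$ and $(t,\hat w)$ differ by $\mathcal O(\xi/\psi)$. If $C_0$ is large, the right side at $(t+1,w)$ exceeds that at $(t,\hat w)$ by at least $cC_1\xi/\psi$. A large $C_1$ closes the induction.

After enlarging $C_0$, (3.6) says that $w$ is within a factor of two of $\psi/\sqrt{t+\psi}$. This is impossible at $w=1/n$, so the condition $\psi\ge C_0L$ already implies $w>1/n$.

At $w=\sigma_l$ we have $\psi\ge l/2$, which gives the lower bound in (3.4). For the upper bound choose $w$ with $\psi=4l$. Then $w\le Cl/\sqrt t$, so $w^2\le l$ when $l\le ct$. Therefore
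$$4l\le2l+w^2\sum_{h>l}\min(\sigma_l^{-2},Ct/h^2)\le2l+Cw^2\sqrt t/\sigma_l,$$
and so $\sigma_l\le Cl/\sqrt t$. ∎

**Lemma 3.4.** *W.h.p., for all $L^{20}\le j\le k$ and all coordinates $e\le j$, the singular vectors of $P_j$ satisfy*
$$\sum_{\sigma_l\le j^{1/4}}\big(u_l(e)^2+v_l(e)^2\big)\le Cj^{-1/4}.\tag{3.7}$$

*Proof.* By symmetry it suffices to treat $v_l$. Fix $j$ and $e$, and set
$$\tau=j+j^{3/4},\qquad w_t=\frac{\tau-t}{\sqrt\tau},\qquad q_t(w)=w\big[(w^2I+P_t^TP_t)^{-1}\big]_{ee}\quad(t\ge e).$$
For $t<j$, take $w=w_{t+1}\ge j^{1/4}/2$. Then $\xi\le\bar\xi:=2\sqrt L\,j^{-1/4}$. The positive root of $\phi^2=t+1+w\phi$ is $\sqrt\tau$. Hence (3.5) and (3.6) give
$$D_1,D_2=\sqrt\tau\,(1+\mathcal O(\bar\xi)),\qquad D_3=\mathcal O(\bar\xi\sqrt\tau).$$
Since $q_t$ is a diagonal entry of $H_t^{-1}$, the case $t=e-1$ gives $q_e(w_e)=D_1/D\le C/\sqrt\tau$.

For $e\le t<j$, define
$$f_1=\sum_l\frac{w\,v_l(e)}{w^2+\sigma_l^2}v_l,\qquad f_2=\sum_l\frac{\sigma_lv_l(e)}{w^2+\sigma_l^2}u_l,\qquad h_1=f_1^Tx,\qquad h_2=f_2^Ty.$$
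Block inversion gives
$$q_{t+1}(w)-q_t(w)=(D_1h_2^2-D_2h_1^2+2D_3h_1h_2)/D.$$
Direct calculation gives
$$q_t/w=\|f_1\|^2+\|f_2\|^2,\qquad q_t'=\|f_2\|^2-\|f_1\|^2,\qquad|q_t''|\le Cq_t/w^2.$$
Put
$$U_t=w\sqrt\tau=\tau-t-1,\qquad\omega_t=\frac{(h_2^2-\|f_2\|^2)-(h_1^2-\|f_1\|^2)}{\|f_1\|^2+\|f_2\|^2}.$$
Outside an event of conditional probability $n^{-50}$, all candidates satisfy $h_1^2+h_2^2\le CLq_t/w$, and so $|\omega_t|\le CL$. Since $w_t=w+\tau^{-1/2}$, the preceding formulas then yield
$$\log\frac{q_{t+1}(w_{t+1})}{q_t(w_t)}\le\frac{\omega_t+CL\bar\xi}{U_t}.\tag{3.8}$$

We bound the mean of $\omega_t$ given the past. Fix a candidate row $a$, and condition on all candidate data except $x_a$ and $(g_{ab})_b$. Up to a null set, the event that $a$ is *not* chosen is closed, convex, and symmetric in these variables. By (F3), the probability of choosing $a$ given $f_1^Tx_a$ is nondecreasing in $|f_1^Tx_a|$. The indicator of choosing $a$ is therefore nonnegatively correlated with $(f_1^Tx_a)^2$. Summing over $a$ gives $\mathbb Eh_1^2\ge\|f_1\|^2$.

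The selection ignores the components $u_l^Ty_b$ with $\sigma_l>L$. These components of $y$ thus remain standard Gaussian and independent of the others. The part $f_2^\flat$ of $f_2$ with $\sigma_l\le L$ has norm at most $(L/w)\|f_1\|$. Hence
$$\mathbb Eh_2^2\le\|f_2\|^2+\mathbb E\max_b(y_b^Tf_2^\flat)^2\le\|f_2\|^2+CL^3w^{-2}\|f_1\|^2.$$
So $\omega_t$ has conditional mean at most $CL^{-7}$. This remains true after truncating $\omega_t$ at $\pm CL$.

We have $\sum_t1/U_t\le L$ and $\sum_t(L/U_t)^2\le CL^{-13}$. By Azuma's inequality, the truncated sum $\sum_t\omega_t/U_t$ exceeds one with probability at most $\exp(-cL^{13})$. Summing (3.8) shows that w.h.p. $q_j(w_j)\le C/\sqrt\tau$ for all $j$ and $e$. Finally,
$$\frac15\sum_{\sigma_l\le j^{1/4}}v_l(e)^2\le w_jq_j(w_j)\le Cj^{-1/4}.\qquad∎$$

Next we show that searching one block nearly finds the largest entry. For a fixed matrix $M$ and independent standard Gaussian $g_{ab},x_a,y_b$, let
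$$Z_N=\max_{a,b\le N}|g_{ab}-x_a^TMy_b|,\qquad\Lambda(M)=\sqrt L\,(1+\|M\|_F)+L\|M\|.$$

**Lemma 3.5.** *There is a number $\lambda(M)\in[c\Lambda(M),C\Lambda(M)]$ such that*
$$\mathbb P\big(Z_{2n}>\lambda(M)\big)\le Cn^{-\theta^2},\qquad\mathbb P\big(Z_\mu<(1-C\theta)\lambda(M)\big)\le Cn^{-3\theta^2}.$$

*Proof.* Write $\Lambda=\Lambda(M)$. By (F1), all $\|M^Tx_a\|$ and $\|My_b\|$ with $a,b\le\mu$ are at most $C\Lambda/\sqrt L$, except with probability $n^{-50}$. These conditions define a convex set on which $Z_\mu$ is $C\Lambda/\sqrt L$-Lipschitz. Apply (F2) to a Lipschitz extension. It follows that $Z_\mu$ is within $C\theta\Lambda$ of its median, except with probability $Cn^{-3\theta^2}$.

Given $x_a$, the entries in row $a$ are independent $N(0,1+\|M^Tx_a\|^2)$ variables. Thus the median is at most $C\Lambda$. W.h.p. some row has $\|M^Tx_a\|\ge c\|M\|_F$, and some row has $\|M^Tx_a\|\ge c\sqrt L\|M\|$. Thus the median is at least $c\Lambda$.

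Let $\lambda(M)$ be the median plus $C\theta\Lambda$. To bound $Z_{2n}$, cover the $2n\times2n$ array by at most $9n^{2\theta^2}$ blocks of size $\mu\times\mu$. ∎

Put $\lambda_t=\lambda(M_t)$. When (3.4) holds, its two bounds give
$$\lambda_t\ge c\sqrt{t+L},\qquad\|M_t\|_{(d)}\le CL\|M_t\|+C\sqrt t\log d\le C\lambda_t\log d\quad(d\ge2).\tag{3.9}$$
They also give $\|M_t-M_t^\flat\|_F^2\le C(1+\sqrt t)/L$, while $\|M_t-M_t^\flat\|\le1/L$. By (F1), using $M_t^\flat$ in place of $M_t$ changes each candidate entry by $\mathcal O(1+t^{1/4})=o(\lambda_t)$. Hence w.h.p.
$$|p_{t+1}|\ge(1-C\theta)\lambda_t,\qquad0\le t<k.\tag{3.10}$$

We now choose where to stop.

**Proposition 3.6.** *There is a $\nu=\nu(\theta)>0$ for which the following holds, with $d=\lfloor n^{\nu/2}\rfloor$ and $i=\lfloor d^\theta\rfloor$. There are a deterministic integer $j\in[n^\nu,k]$ and a random $j\times j$ matrix $P=\sum_l\sigma_lu_lv_l^T$, with leading blocks $P_t$, such that the quantities*
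$$\Sigma=\sum_{i<l\le d}\sigma_l^{-1},\qquad\Gamma=\sum_{i<l\le d}u_lv_l^T,\qquad\kappa=\lambda_j/\Sigma$$
*satisfy (a)–(c) almost surely, and the law of $P$ satisfies (d) and (e).*

- *(a) The bounds (3.4) and (3.9) hold for $t\le j$, (3.7) holds for $P$, and (3.10) holds for $t<j$.*
- *(b) $\|P_{h,:}M_t\|\le C\lambda_t/\sqrt L$ for $t<h\le j$.*
- *(c) $\kappa\le C/\log d$, and $\kappa|\operatorname{tr}(M_t\Gamma)|\le(1+C\theta)\lambda_t$ for all $t\le j$.*
- *(d) Border $P$ with independent standard Gaussian entries to order $n$. Then w.h.p., for all $t\le j$, the residual after $t$ diagonal pivots has entries of magnitude at most $\lambda_t$.*
- *(e) For all index sets $\mathcal I,\mathcal J$, the submatrix $P_{\mathcal I,\mathcal J}$ has density at most $2k\mu^{|\mathcal I|+|\mathcal J|}$ relative to the standard Gaussian law.*

*Proof.* Run all $k$ steps. W.h.p. the estimates above hold. Applying (F1) to the unused rows and columns also gives (b), with $k$ in place of $j$, and $\|P_k\|_F^2\le Ck^2$. Work on this event.

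We have $\prod_t|p_t|=|\det P_k|\le(Ck)^{k/2}$, so (3.10) gives $\prod_{t<k}(\lambda_t/\sqrt{t+1})\le C^k$. Every factor is at least $c$. Hence some $t_0\in[k/2,k)$ has $\lambda_{t_0}\le C\sqrt{t_0}$.

Let $f_t=\|M_t\|_{(d)}/\lambda_t$. For any fixed $0<\nu\le\theta^2/20$, (3.4) and (3.9) give
$$f_{t_0}\ge c\log d,\qquad f_t\le C\log d\quad(t\le k),$$
with absolute constants. Choose $j\in[2,k]$ to maximize $f_j(\log j)^\theta$. Comparing with $t_0$ gives $f_j\ge c\log d$ and $\log j\ge c^{1/\theta}\log t_0$. Thus $j\ge n^\nu$ if we take $\nu=c^{1/\theta}\theta^2/20$.

By (3.9), $\|M_j\|_{(i)}\le C\theta\lambda_j\log d$. Therefore $\Sigma\ge(1-C\theta)f_j\lambda_j$, and
$$\kappa\le(1+C\theta)/f_j\le C/\log d.$$
If $j^{1/4}\le t\le j$, the choice of $j$ gives
$$|\operatorname{tr}(M_t\Gamma)|\le\|M_t\|_{(d)}\le4^\theta f_j\lambda_t.$$
Now let $t<j^{1/4}$. Since $d\le\sqrt j$, we have $\sigma_d\le C$. By (3.7), the first $t$ rows of $\Gamma$ have Frobenius norm at most $C$. So $|\operatorname{tr}(M_t\Gamma)|\le C\|M_t\|_F\le\lambda_t$. This proves (c).

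Finally, condition on the good event together with the most likely value of $j$ on that event, and set $P=P_j$. The conditioning event has probability at least $1/(2k)$ and does not involve the spare rows or columns.

Before conditioning, Lemma 3.5 bounds by $\lambda_t$ all residual entries at step $t$ whose row and column lie outside the first $t$ groups. This holds for all $t\le k$, except with probability $Ckn^{-\theta^2}$. After conditioning, the exceptional probability is at most $Ck^2n^{-\theta^2}=o(1)$. This proves (d). Property (e) holds because $P_{\mathcal I,\mathcal J}$ is one of $\mu^{|\mathcal I|+|\mathcal J|}$ fixed submatrices of $G$. ∎

### 3.3. Hiding the orthogonal matrix behind the pivot block

Let $r$ be the largest power of $8$ with $r\le i^{1/20}$. Then $n^{\nu\theta/50}\le r\le j^{1/40}$. We take $c_0\le\nu\theta/50$, so that $\log(1/\beta)\le r$. Let $T$ be given by Lemma 3.2, and put
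$$\zeta=e^{-r^2},\qquad M=P^{-1},\qquad M_>=\sum_{l>i}\sigma_l^{-1}v_lu_l^T.$$
By (3.4), $\|M_>\|_F^2\le Cj/i$.

Let $X_0,Y_0,B$ be standard Gaussian matrices of sizes $r\times j$, $j\times r$, and $r\times r$, independent of each other and of $P$. Let $\Pi_X$ be the orthogonal projector onto the span of $v_1,\dots,v_i$, and set
$$X=X_0\big(I-(1-\zeta)\Pi_X\big).$$
Let $\Pi_Y$ be the orthogonal projector onto the span of $u_1,\dots,u_i$ and the columns of $M^TX^T$. Set
$$\widetilde Y=\big(I-(1-\zeta)\Pi_Y\big)Y_0,\qquad\Omega=(XM\Gamma X^T)^{-1}(\lambda_jT-B),\qquad Y=\widetilde Y-\Gamma X^T\Omega.$$
Note that $\Gamma X^T=\Gamma X_0^T$. Since $XM\Pi_Y=XM$, we have
$$B-XMY=\lambda_jT-\zeta XMY_0.\tag{3.11}$$

Call $(X,B)$ *regular* if the following conditions hold.

- **(R1)** $\Omega=\kappa(T+E)$ with $\|E\|\le r^{-5}$.
- **(R2)** The diagonal entries of $\Pi_Y$ are at most $Cj^{-1/4}$, and the rows of $\Gamma X^T\Omega$ have squared norm at most $rLj^{-1/4}$.

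We check that these hold w.h.p. By (F1), the entries of $XM\Gamma X^T-\Sigma I$ have magnitude at most $CL\sqrt{j/i}$. Also $\Sigma\ge\lambda_j\ge c\sqrt j$ and $\|B\|\le Cr\sqrt L$. So $\|E\|\le CrL/\sqrt i$, which gives (R1).

For (R2), put $F=M_>^TX_0^T$. Then
$$\Pi_Y=\sum_{l\le i}u_lu_l^T+F(F^TF)^{-1}F^T,$$
and w.h.p.
$$F^TF\succeq\sigma_{2i}^{-2}\sum_{i<l\le2i}(X_0v_l)(X_0v_l)^T\succeq c(j/i)I.$$
By (3.4) and (3.7), each entry of $F$ has variance at most $C(j/i^2)j^{-1/4}+j^{-1/2}\le Cj^{3/4}/i^2$. Thus the diagonal entries of $\Pi_Y$ are at most $Cj^{-1/4}(1+rL/i)$. The entries of $\Gamma X_0^T$ have variance at most $Cj^{-1/4}$, and $\|\Omega\|\le2\kappa=o(1)$. This proves (R2).

If $(X,B)$ is not regular, redefine $Y=Y_0$. Put
$$W=\begin{pmatrix}P&Y\\X&B\end{pmatrix},$$
and border $W$ with independent standard Gaussian entries to form an $n\times n$ matrix $\widetilde A$.

**Lemma 3.7.** *W.h.p. the first $j+s_*$ diagonal pivots of $\widetilde A$ have quality at least $\beta$, and $\rho_{j+s_*}(\widetilde A)\ge(r/\beta)^{c\log r}$.*

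*Proof.* We may ignore the redefinition of $Y$, which has probability $o(1)$. Call the indices $j+1,\dots,j+r$ *special* and the others *ordinary*.

*The first $j$ steps.* We claim that w.h.p.
$$\|\widetilde A^{(t)}\|_{\max}\le(1+C\theta)\lambda_t,\qquad0\le t\le j.\tag{3.12}$$
Together with (3.10), this gives quality at least $1-C\theta\ge\beta_0$.

First replace $Y$ by $\widetilde Y$. Residual entries with two ordinary indices are bounded by $\lambda_t$, by Proposition 3.6(d).

Now condition on the ordinary block. The requirement that all residual entries in special rows and ordinary columns be bounded by $\lambda_t$, for every $t\le j$, is a symmetric convex constraint on those rows. They are centered Gaussian with covariance at most $I$. By (F3) and Proposition 3.6(d), the requirement holds w.h.p. The same argument, conditioning also on $X$, handles ordinary rows and special columns.

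Given $P$ and $X$, each entry of $B-XM_t\widetilde Y$ is centered Gaussian. W.h.p. its variance is at most $1+\max_a\|X_{a,:}M_t\|^2\le C\lambda_t^2/L$. There are at most $k^3$ such entries over all $t$. So w.h.p. they are bounded by $C\lambda_t\sqrt{(\log k)/L}\le C\theta\lambda_t$.

It remains to restore the term $-\Gamma X^T\Omega$, which affects only the special columns. In an ordinary row $h>t$, the residual changes by $f^T\Gamma X_0^T\Omega$. Here $f^T$ is $\widetilde A_{h,1:j}M_t$, minus the $h$th coordinate vector if $h\le j$. Given $P$, the vector $f$ is independent of $X_0$. Moreover, $\|f\|\le C\lambda_t/\sqrt L$ by Proposition 3.6(b) or (F1). The entries of $f^T\Gamma X_0^T$ and $f^T\Gamma X_0^TT$ are conditionally Gaussian with variance at most $\|f\|^2$. By (R1), each entry changes by at most $C\kappa\lambda_t=o(\lambda_t)$.

In the special rows the change is $\kappa XM_t\Gamma X^T(T+E)$. The $(a,b)$ entry of $XM_t\Gamma X^TT$ is a quadratic form in $X_0$. The matrix of this form has trace $T_{ab}\operatorname{tr}(M_t\Gamma)$, and its Frobenius and spectral norms are at most those of $M_t$. By (F1), the entry equals
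$$T_{ab}\operatorname{tr}(M_t\Gamma)+\mathcal O(\lambda_t).$$
The same holds with $I$ in place of $T$. Since $|T_{ab}|\le1$, Proposition 3.6(c) and (R1) bound the change by $(1+C\theta)\lambda_t$. This proves (3.12).

*The last $s_*$ steps.* By (3.11), the active part of $\widetilde A^{(j)}/\lambda_j$ is w.h.p.
$$\begin{pmatrix}T+\Delta&F_1\\F_2&F_3\end{pmatrix},\qquad\|\Delta\|\le n\zeta,\qquad\|F_3\|_{\max}\le1.$$
The components of $X$ and $Y$ along the first $i$ singular directions carry a factor $\zeta$. Hence (F1) and $\|M_>\|_F\le C\lambda_j/\sqrt i$ show that the rows of $XM$ and the columns of $MY$ have norm at most $C\lambda_j\sqrt{rL/i}$. The border is independent of $W$, so w.h.p.
$$\|F_1\|_{\max},\ \|F_2\|_{\max}\le CL\sqrt{r/i}\le r^{-8}.$$

Put $g_s=\|T^{(s)}\|_{\max}$. By (3.3) and Lemma 3.2, $\|T_s^{-1}\|\le rg_s\le e^{Cr\log r}$ for $s\le s_*$. Since $\|\Delta\|\le e^{-r^2/2}$,
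$$\|(T+\Delta)_s^{-1}\|\le2rg_s,\qquad\|(T+\Delta)^{(s)}-T^{(s)}\|\le e^{-r^2/4}.$$
During $s$ steps, each entry outside the special block changes by at most $2\cdot2rg_s\cdot\sqrt r\,r^{-8}=o(g_s)$. Therefore
$$\|\widetilde A^{(j+s)}\|_{\max}\le(1+o(1))\lambda_j\max(1,g_s).$$
For $s<s_*$, the next pivot has magnitude at least $(1-o(1))\sqrt\beta\,\lambda_j\max(1,g_s)$, because $\beta\ge e^{-r}$. Its quality is thus at least $(1-o(1))\sqrt\beta\ge\beta$.

Finally, $\|\widetilde A\|_{\max}\le2\lambda_0\le C\sqrt L$ by (3.12), whereas $\|\widetilde A^{(j+s_*)}\|_{\max}\ge c\sqrt j\,g_{s_*}$. The growth bound follows from Lemma 3.2. ∎

### 3.4. A Gaussian matrix already contains the configuration

For a random vector $V$ with density $q$ relative to the standard Gaussian law, let $\chi(V)$ be the Gaussian expectation of $q^2$. We use two elementary properties.

First, suppose that $\chi(V)\le a$. Suppose also that, given a $\sigma$-field that determines $V$, the conditional law of $V'$ always has $\chi\le b$. Then $\chi(V,V')\le ab$, by Jensen's inequality.

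Second, if $0\preceq\Pi\preceq I$ and $V\sim N(z,I-(1-\zeta^2)\Pi)$, then
$$\chi(V)\le\exp\big(\|z\|^2+\log(1/\zeta)\operatorname{tr}\Pi\big).\tag{3.13}$$
Indeed, in one dimension $N(z,v)$ has
$$\chi=(v(2-v))^{-1/2}e^{z^2/(2-v)}\le v^{-1/2}e^{z^2}\qquad(0<v\le1).$$
Now diagonalize $\Pi$ and use $1-(1-\zeta^2)x\ge\zeta^{2x}$ for $0\le x\le1$.

**Lemma 3.8.** *For all index sets $\mathcal I,\mathcal J$, we have $\chi(W_{\mathcal I,\mathcal J})\le2k(2\mu)^{|\mathcal I|+|\mathcal J|}$.*

*Proof.* The entries from $P$ contribute a factor of at most $2k\mu^{|\mathcal I|+|\mathcal J|}$, by Proposition 3.6(e).

Given $P$, the matrix $B$ is standard Gaussian and the rows of $X$ are independent. By (3.7), the diagonal entries of $\Pi_X$ are at most $Cj^{-1/4}$. So (3.13) bounds the contribution of $(X,B)$ by $\exp(Cr^3j^{-1/4}|\mathcal J|)\le2^{|\mathcal J|}$.

Given $(P,X,B)$, the columns of $Y$ are independent Gaussians. In the regular case, (R2) and (3.13) bound their contribution by $\exp((Cr^3+rL)j^{-1/4}|\mathcal I|)\le2^{|\mathcal I|}$. Otherwise their contribution is one. ∎

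*Proof of Theorem 3.1.* Let $m=j+r\le2k$. Among the rows of an $n\times n$ matrix, fix $m$ disjoint classes of size $N=\lfloor n/m\rfloor$. Do the same for the columns. Choose one row and one column uniformly from each class. Place $W$ at these positions and fill the rest with independent standard Gaussians. Let $q$ be the density of the resulting matrix relative to the standard Gaussian law.

To compute $\mathbb E\,q(A)^2$, average over two independent choices of positions. Suppose they agree in exactly the row classes $\mathcal I$ and the column classes $\mathcal J$. This has probability at most $N^{-|\mathcal I|-|\mathcal J|}$. Integrating out the entries that are not shared leaves $\chi(W_{\mathcal I,\mathcal J})$, which equals one if either set is empty. By Lemma 3.8,
$$\mathbb E\,q(A)^2\le1+2k\big((1+2\mu/N)^m-1\big)^2=1+\mathcal O(k^5n^{-2\theta^2})=1+o(1).$$
Since $\mathbb E\,q(A)=1$, we obtain $\mathbb E|q(A)-1|\to0$. Thus the two laws are $o(1)$ apart in total variation.

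The planted matrix is $\widetilde A$ with its rows and columns permuted. By Lemma 3.7, w.h.p. it has $K\le2k\le n^\gamma$ pivots of quality at least $\beta$ that produce growth at least $(r/\beta)^{c\log r}$. The same is therefore true of $A$. Since $r\ge n^{\nu\theta/50}$, the theorem follows after decreasing $c_0$. ∎

#### Example 1

Take $\beta=0.99$. W.h.p. a Gaussian matrix has a run in which every pivot is within one percent of optimal and the growth is $n^{\Omega(\log n)}$. On the same matrix, GE without pivoting w.h.p. has polynomial growth [16].

Applying the theorem with $\beta_0=1-1/h$, and letting $h$ increase slowly enough with $n$, even gives a sequence $\beta(n)\to1$ for which $\rho^{\beta(n)}(A)$ is w.h.p. superpolynomial.

#### Example 2

Take $\beta=\exp(-n^{c_0})$. Theorem 3.1 and (2.1) give w.h.p.
$$\rho^\beta(A)=\beta^{-\Theta(\log n)}.$$
Townsend's bound contains a power of $1/\beta$ that grows like a harmonic number. No bound valid for all $\beta$ can replace that power by one of order $o(\log n)$ while keeping a quasi-polynomial prefactor, even if it need only hold for most Gaussian matrices.

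## 4. The harmful mistakes are chosen with foresight

Theorem 3.1 concerns the worst admissible pivot sequence. It makes no claim about exact complete pivoting, about mistakes made at random, or about any particular search heuristic. Its constant $c_0$ is also very small. It is therefore consistent with the quick recovery seen in the experiments of [14].

What the theorem rules out is an explanation of that recovery based only on the randomness of the matrix and a fixed lower bound $\beta<1$ on pivot quality. A polynomial average-case bound for an inexact pivot search must use more about how the pivots are selected.

Our proof gives no efficient way to find the harmful pivots. We do not know whether a polynomial-time rule can find them, or what the best constant in the exponent is.
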